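\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{{\bf T}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf A necessary and sufficient second order controllability condition for smooth targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the $1/2$-H\"older continuity of the minimum time function for a nonlinear system of class $C^1$ with compact control set, when the target is a domain with $C^2$ boundary or a $C^2$ submanifold without boundary. No symmetry is assumed. The condition is a second order analogue of Petrov's. It consists of two inequalities, uniform along the boundary of the target, on fields in the convex hull of the available ones. Two such fields suffice if the boundary has codimension at most two, and three otherwise. These numbers are optimal. For domains and convex velocity sets we deduce that, whenever the minimum time is bounded by a multiple of the square root of the distance, controls with one switch are time optimal near the target up to a constant factor. This proves the one switch conjecture of Soravia under that estimate. We also show that the conjecture is false under the corresponding estimate at a single point, and that no fixed number of switches is enough for any H\"older exponent below $1/2$.
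\end{abstract}

\section{Introduction}

This paper concerns the control system
\begin{equation}\label{eqsys}
\left\{\begin{array}{l}\dot x_t=f(x_t,a_t),\\ x_0\in\R^n.\end{array}\right.
\end{equation}
Controls are measurable functions with values in a compact metric space $A$. Throughout, $f$ and its spatial jacobian $Df$ are continuous on $\R^n\times A$. We denote by $\F$ the set of finite convex combinations of the vector fields $f(\cdot,a)$. If $f$ is affine in the control and $A$ is convex, $\F$ is just the family of these fields.

We fix a closed target $\T$ and a point $\bar x\in\partial\T$, near which the target is either a domain or a manifold:
$$
\mbox{(D)}\quad \T=\{\Phi\leq0\},\ k=1,\qquad\qquad
\mbox{(M)}\quad \T=\{\Phi=0\},\ 1\leq k\leq n.
$$
Here $\Phi$ is a $C^2$ map into $\R^k$, $\Phi(\bar x)=0$ and $D\Phi(\bar x)$ is onto. Let $T(x)$ be the minimum time needed to reach $\T$ from $x$, and let $d(x)$ be the distance of $x$ from $\T$. Our question is when
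\begin{equation}\label{eqH}
T(x)\leq C\sqrt{d(x)}\quad\mbox{for all $x$ in a neighborhood of }\bar x .
\end{equation}
This estimate makes the target small time locally attainable (STLA) at $\bar x$. Required at all boundary points, it amounts to local $1/2$-H\"older continuity of $T$, see Corollary \ref{corglobal}.

The first order version of the question has a classical answer. The bound $T\leq Cd$ is equivalent to the Petrov condition, which for a domain says that some field $f(\bar x,a)$ points strictly inward. For the second order, Soravia \cite{s1} proposed to use trajectories with a single switch. If one follows $g_1$ and then $g_2$, each for time $t$, a function $u\in C^2$ changes by
$$
t\,\nabla u\cdot G+\frac{t^2}2\,Q(g_1,g_2)+o(t^2),\qquad
Q(g_1,g_2)=\nabla(\nabla u\cdot G)\cdot G+\nabla u\cdot[g_1,g_2],
$$
where $G=g_1+g_2$. For a symmetric system $f(x,a)=\sigma(x)a$, $|a|\leq1$, he showed that $Q$ detects both a transversal Lie bracket and a favorable curvature of the target. In \cite{s2} he conjectured that one switch is enough for general systems too. He confirmed this, at second order, for symmetric systems and for affine systems under a condition on the drift, and left the general case open.

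Two difficulties appear without symmetry. The sign of the first order term can no longer be adjusted by reversing the fields. Moreover, a trajectory may overcome an unfavorable curvature only through the accumulated effect of many brackets, so that no short sequence of fields does the same.

We show that (\ref{eqH}) is nevertheless decided by very short sequences. In case (D), with $u=\Phi$, our first main result (Theorem \ref{thm1}) says that (\ref{eqH}) holds \emph{if and only if} there is $\mu>0$ such that at each $x\in\partial\T$ near $\bar x$ some $g_1,g_2\in\F$ satisfy
\begin{equation}\label{eqintro}
\nabla u\cdot G(x)\leq0,\qquad \min\{\nabla u\cdot G(x),\,Q(g_1,g_2)(x)\}\leq-\mu .
\end{equation}
The theorem gives a similar equivalence in case (M), with two fields if $k\leq2$ and three fields if $k\geq3$. Neither number can be lowered.

These results lead to an answer to the conjecture. For a domain and convex sets $f(x,A)$, estimate (\ref{eqH}) implies that from every nearby $x$ the target is reached with one switch in time at most $CT(x)$ (Theorem \ref{thm2}). On the other hand, the conjecture is false if (\ref{eqH}) is weakened to $T(x)\leq C|x-\bar x|^{1/2}$, even for polynomial affine systems with convex control set. For exponents below $1/2$ no fixed number of switches can replace one (Theorem \ref{thm3}). We also obtain an explicit criterion for domains and affine systems with drift and controls in a ball, under a nondegeneracy assumption (Corollary \ref{coraffine}).

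The main work is the proof of necessity. We apply (\ref{eqH}) at all small scales and from all points obtained by sliding the initial point along the target. To second order, the outcome of a given control is an affine function of the displacement and of the inverse of the scale. The minimax theorem then gives one average of controls that works for all these data at once. The normal component of its mean field is almost stationary along the target. Around this field the curvature obstacle disappears, and the controls entering the average can be partly reversed, as in a symmetric system.

The regularity of the minimum time has a long history, for which we refer to \cite{bcd}. The first order theory is due to Petrov \cite{pe} for a point, to Bardi and Falcone \cite{bf} for smooth domains, and to Veliov \cite{ve}, among others, for closed sets. H\"older estimates for a point target were studied by Liverovskii \cite{li} and by Bianchini and Stefani \cite{bs}. Sufficient conditions for manifolds are in \cite{s0,s3}. For nonsmooth targets and systems with drift, see Krastanov and Quincampoix \cite{kq}, Marigonda \cite{ma}, and Marigonda and Rigo \cite{mr}.

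The closest results are the following. Bardi, Feleqi and Soravia \cite{bfs} proved that, for a smooth domain where the Petrov condition fails, second order attainability requires a transversal bracket or a tangent field with good curvature. This yields a characterization for symmetric systems, but is not sufficient in general (Example \ref{exdrift}). The sufficiency of (\ref{eqintro}), for a fixed pair of controls and smoother data, is essentially Corollary 3.4 of \cite{s2}. To our knowledge, no condition equivalent to (\ref{eqH}) was known for general systems, even for a half space.

We write $gu=\nabla u\cdot g$ and $g\Phi=D\Phi\,g$ for derivatives along a vector field $g$, and $[g,g']=Dg'\,g-Dg\,g'$. The minimum time over piecewise constant controls with at most $N$ switches is denoted by $T_N$.

\section{Preliminaries}

We can complete $\Phi$ to a $C^2$ system of coordinates around $\bar x$. The change of variables preserves the regularity of $f$, the convexity of $f(x,A)$ when it holds, and the quantities $g\Phi$, $g(g'\Phi)$. It changes $d$ by a bounded factor. In proofs we may therefore assume
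$$
\bar x=0,\qquad \R^n=E\oplus\R^k,\qquad \Phi=\pi,
$$
where the sum is orthogonal and $\pi$ is the projection on $\R^k$. Then $\partial\T=E$ near $0$.

Let $L\geq1$ bound $|f|$ and the operator norm of $Df$ on a closed ball centered at $0$ and contained in the chart. Base points will lie in a smaller concentric ball, and times will be so short that trajectories stay in the larger one. All remainders are uniform with respect to the base point and the controls.

\subsection{Estimates of trajectories}

\begin{lemma}\label{lemexp}
Let $(g_s)_{s\in[0,1]}$ be either $g_s=f(\cdot,a_s)$ for a measurable control, or a piecewise constant family in $\F$. Put $\bar g=\int_0^1g_s\,ds$. The solution of $\dot x_s=t\,g_s(x_s)$, $x_0=x+e$, satisfies
\begin{equation}\label{eqexp}
x_1=x+e+t\,\bar g(x)+t\,D\bar g(x)e+t^2\int_0^1\!\!\int_0^sDg_s\,g_r(x)\,dr\,ds+t\,o(t+|e|).
\end{equation}
\end{lemma}

\begin{proof}
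Since $|x_s-x|\leq|e|+Lt$, we have
$$x_s-x=e+t\int_0^sg_r(x)\,dr+t\,O(t+|e|).$$
By uniform continuity of $Df$,
$$g_s(x_s)=g_s(x)+Dg_s(x)(x_s-x)+o(t+|e|).$$
Substitute the first formula in the second and integrate.
\end{proof}

The next lemma passes from fields in $\F$ to actual controls. It combines the midpoint rule with Strang's symmetric splitting \cite{st}.

\begin{lemma}\label{lemreal}
Let $g\in\F$. The point reached from $x$ along $g$ in time $t$ is reached, up to $o(t^2)$, by a trajectory of (\ref{eqsys}) of the same duration with at most $2n$ switches. If the sets $f(z,A)$ are convex for $z$ near $x$, a constant control suffices.
\end{lemma}

\begin{proof}
Let $z=x+\frac t2g(x)$. By (\ref{eqexp}), the point in question is $x+tg(z)+o(t^2)$. By Carath\'eodory's theorem there is a convex combination $g'=\sum_{i=0}^nc_if(\cdot,a_i)$ with $g'(z)=g(z)$. In the convex case one term is enough. As $g'(x)=g(x)+O(t)$, we have $x+\frac t2g'(x)=z+O(t^2)$. Hence the flow of $g'$ also leads to $x+tg(z)+o(t^2)$.

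Now use $a_0,\dots,a_n$ for times $c_0t/2,\dots,c_nt/2$, and then repeat these arcs in reverse order. After rescaling time, the resulting family has mean $g'$ and satisfies $g_{1-s}=g_s$ almost everywhere. The double integral in (\ref{eqexp}) therefore equals $\frac12Dg'\,g'(x)$, as it does for the flow of $g'$.
\end{proof}

\subsection{Second order Hamiltonians}

A \emph{normal} is any unit vector $\nu\in\R^k$ in case (M), and only $\nu=1$ in case (D). Given a normal, let $u=\nu\cdot\Phi$ and
$$
B(g,g')=g(g'u),\qquad \omega(g,g')=B(g,g')-B(g',g)=[g,g']u .
$$
Thus $B(g,g')$ is the second order Hamiltonian $H_{g',g}$ of \cite{s1}. In our coordinates it equals $\nu\cdot Dg'\,g$. For fields $g_1,\dots,g_j$ with sum $G$ we set
\begin{equation}\label{eqQ}
Q(g_1,\dots,g_j)=\sum_iB(g_i,g_i)+2\sum_{i<l}B(g_i,g_l)=B(G,G)+\sum_{i<l}\omega(g_i,g_l).
\end{equation}

Every point near $0$ outside the target has the form $x+\delta\nu$, where $x\in E$, $\nu$ is a normal and $\delta$ is its distance from $\T$. Start there and follow $g_1,\dots,g_j\in\F$ in this order, each for a time $t=O(\sqrt\delta)$. Lemma \ref{lemexp} gives
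\begin{equation}\label{eqarcs}
\pi x_{jt}=\delta\nu+t\,\pi G(x)+\frac{t^2}2\,b+o(\delta),\qquad |b|\leq j^2L^2,\quad\nu\cdot b=Q(g_1,\dots,g_j)(x).
\end{equation}
By Lemma \ref{lemreal}, applied to each arc, (\ref{eqarcs}) also holds for a trajectory of (\ref{eqsys}). This trajectory has at most $j(2n+1)$ constant pieces, and at most $j$ if the velocity sets are convex.

\begin{defn}
Condition $(P_j)$ holds at $\bar x$ if there is $\mu\in(0,1]$ with the following property. For every $x\in\partial\T$ near $\bar x$ and every normal $\nu$ there are $g_1,\dots,g_j\in\F$, with sum $G$, such that
\begin{equation}\label{eqP}
Gu(x)\leq-\mu\,|G\Phi(x)|,\qquad \min\{Gu(x),\,Q(g_1,\dots,g_j)(x)\}\leq-\mu .
\end{equation}
\end{defn}

For $k=1$ the first inequality just says $Gu(x)\leq0$. So in case (D) condition $(P_2)$ is (\ref{eqintro}).

\section{Sufficiency}

\begin{prop}\label{propsuff}
If $(P_j)$ holds at $\bar x$ for some $j$, then (\ref{eqH}) holds.
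\end{prop}

\begin{proof}
Put $K=j^2L^2$ and $c=\mu/(2K^2)$. Given a starting point $x+\delta\nu$, take the fields in (\ref{eqP}) and let $h=\pi G(x)$. Define $t>0$ by
$$t|h|+t^2=c\,\delta,$$
so that $t\leq\sqrt\delta$. With $b$ as in (\ref{eqarcs}), the vector $e=th+\frac{t^2}2b$ has $|e|\leq Kc\delta$. We claim that for small $\delta$
$$\nu\cdot e\leq-\frac\mu2\,(t|h|+t^2)=-\frac\mu2\,c\,\delta .$$
This is immediate from (\ref{eqP}) if $Q\leq-\mu$. Otherwise $\nu\cdot h\leq-\frac\mu2|h|-\frac\mu2$, and the claim holds as soon as $(K+\mu)t\leq\mu$. Therefore
$$|\delta\nu+e|^2\leq\delta^2(1-\mu c+K^2c^2)=\delta^2\Big(1-\frac{\mu^2}{4K^2}\Big).$$

By (\ref{eqarcs}) there is a fixed $\vartheta<1$ such that, for small $\delta$, a trajectory of (\ref{eqsys}) lowers the distance from $\delta$ to at most $\vartheta\delta$ in time at most $j\sqrt\delta$. Repeat this step as long as the target has not been reached. The total time is at most $j\sqrt\delta/(1-\sqrt\vartheta)$. In particular the trajectory stays where (\ref{eqP}) is valid, if it starts close enough to $0$. Its endpoint lies in the closed set $\T$.
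\end{proof}

\section{Necessity}

Suppose that (\ref{eqH}) holds. Then there is $\eta\in(0,1]$ such that, for small $t$, every point near $0$ at distance $\eta t^2$ from $\T$ can be steered to $\T$ in time at most $t$. Define
$$
M=\left\lceil \frac{4L^2}\eta\right\rceil,\qquad \alpha=\frac{\eta}{4(n+2)L^2},\qquad\theta=\frac\alpha M .
$$

Fix $x\in E$ near $0$ and a normal $\nu$. The values of $B$, $\omega$ and $Q$ at $x$ depend on each field only through its jet $(g(x),Dg(x))$. In this section we identify fields with their jets and omit $x$. The jets of the elements of $\F$ form a compact convex set $\Gamma$, since this is the convex hull of a compact set in a finite dimensional space.

The following proposition is the central step. When no field moves toward the target at a definite speed, it finds a field $g_0$ around which the system is partly symmetric, in directions along which $Q$ can be made negative.

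\begin{prop}\label{propmain}
Assume (\ref{eqH}) and let $\ep\in(0,1)$. There are $\kappa\in(0,1)$ and $\rho\in(0,\ep]$, independent of $x$ and $\nu$, with the following property. Put $\phi(g)=\nu\cdot g+\kappa|\pi g|$ and suppose that
\begin{equation}\label{eqnofirst}
g\in\Gamma,\quad\phi(g)\leq0\quad\Longrightarrow\quad\nu\cdot g>-\rho .
\end{equation}
Then there are $s\in[0,\ep]$, $g_0\in\Gamma$ and jets $w_1,\dots,w_M$, with mean $\bar w$, such that $g_0\pm w_i\in\Gamma$ for all $i$ and
\begin{enumerate}
\item[(i)] $\nu\cdot g_0\leq-\kappa s$, \ $|\pi g_0|\leq s$, \ $|\pi\bar w|\leq2s$;
\item[(ii)] $|\nu\cdot Dg_0\,y|\leq\ep|y|$ for all $y\in E$;
\item[(iii)] $Q(g_0+w_1/\theta,\dots,g_0+w_M/\theta)\leq-\alpha L^2M^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let
$$R=L^2/\ep,\qquad C_1=2+LR+L^2,\qquad\kappa=\eta/(4C_1).$$
For a jet $g$, let $\xi(g)\in E$ be defined by $\xi(g)\cdot y=\nu\cdot Dg\,y$ for $y\in E$. For ${\bf g}=(g_1,\dots,g_M)\in\Gamma^M$, let $\bar g$ be the mean of its entries and put
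$$q({\bf g})=\min\Big\{0,\frac{Q({\bf g})}{2M^2}\Big\}\in[-L^2/2,0].$$

1. We claim that there is $t_0>0$, independent of $x$ and $\nu$, such that for every $\lambda\geq1/t_0$ and every $y\in E$ with $|y|\leq R$, some ${\bf g}\in\Gamma^M$ satisfies
\begin{equation}\label{eqstep1}
\lambda\phi(\bar g)+\xi(\bar g)\cdot y+q({\bf g})\leq-\eta/4 .
\end{equation}
Let $t=1/\lambda$. The point $x+ty+\eta t^2\nu$ has distance $\eta t^2$ from the target. Some trajectory from it therefore meets $E$ at a time $\tau t$ with $0<\tau\leq1$. Rescale its control to $[0,1]$. Call $\bar g\in\Gamma$ the mean of the corresponding jets, and call $J$ the double integral in (\ref{eqexp}), so that $|J|\leq L^2/2$. Apply $\pi$ to (\ref{eqexp}) and divide by $t^2$. If $t_0$ is small enough, depending on $R$, we get
$$
|\eta\nu+\tau\lambda\,\pi\bar g+\tau\,\pi D\bar g\,y+\tau^2\pi J|\leq\eta/4 .
$$
This has two consequences:
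$$
\tau\lambda|\pi\bar g|\leq C_1,\qquad
\tau\big(\lambda\,\nu\cdot\bar g+\xi(\bar g)\cdot y+\tau\,\nu\cdot J\big)\leq-3\eta/4 .
$$
Add $\kappa$ times the first inequality to the second and divide by $\tau\leq1$, to obtain
\begin{equation}\label{eqcont}
\lambda\phi(\bar g)+\xi(\bar g)\cdot y+\tau\,\nu\cdot J\leq-\eta/2 .
\end{equation}

Split $[0,1]$ into $M$ equal intervals, and let $g_i\in\Gamma$ be the mean of the jets on the $i$-th one. The resulting ${\bf g}$ has mean $\bar g$. The number $Q({\bf g})/(2M^2)$ is the value of $\nu\cdot J$ for this step function. By bilinearity, the two double integrals agree on the squares below the diagonal. The remaining triangles have total area $1/(2M)$, and there both integrands are bounded by $L^2$. Hence
$$\nu\cdot J\geq q({\bf g})-L^2/M\geq q({\bf g})-\eta/4 .$$
The right hand side is negative, so it is also a lower bound for $\tau\,\nu\cdot J$. Now (\ref{eqstep1}) follows from (\ref{eqcont}).

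2. Let $\mathcal C\subset\R\times E\times\R$ be the convex hull of the points $(\phi(\bar g),\xi(\bar g),q({\bf g}))$, ${\bf g}\in\Gamma^M$. It is compact. By (\ref{eqstep1}),
$$
\sup_{\lambda\geq1/t_0,\ |y|\leq R}\ \ \min_{(\phi_*,\xi_*,q_*)\in\mathcal C}\ (\lambda\phi_*+\xi_*\cdot y+q_*)\leq-\eta/4 .
$$
The minimax theorem \cite{si} allows us to exchange $\sup$ and $\min$ for a continuous, separately affine function on two convex sets, when the set of the minimum is compact. So a single point of $\mathcal C$ satisfies the inequality for all $\lambda$ and $y$. As $\lambda$ is unbounded, this means
\begin{equation}\label{eqmm}
\phi_*\leq0,\qquad \phi_*/t_0+R|\xi_*|+q_*\leq-\eta/4 .
\end{equation}
Since $\dim E\leq n-1$, this point is a convex combination, with weights $\alpha_l$, of the points associated with some ${\bf g}^1,\dots,{\bf g}^{n+2}\in\Gamma^M$. Put
$$g_0=\sum_l\alpha_l\,\bar g^l,\qquad s=\sum_l\alpha_l\,|\pi\bar g^l| .$$
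Then $|\pi g_0|\leq s$, $\xi_*=\xi(g_0)$ and $\phi(g_0)\leq\nu\cdot g_0+\kappa s=\phi_*\leq0$.

3. Choose $\rho=\min\{\kappa\ep,\eta t_0/8\}$. By (\ref{eqnofirst}) we have $\nu\cdot g_0>-\rho$. It follows that $s\leq\rho/\kappa\leq\ep$ and $\phi_*>-\rho$. Thus (\ref{eqmm}) yields
$$R|\xi(g_0)|+q_*\leq-\eta/8 .$$
Since $q_*\geq-L^2/2$, we obtain (ii). Since $q_*\leq-\eta/8$, some index $l$ has
$$\alpha_l\,q({\bf g}^l)\leq-\frac\eta{8(n+2)}=-\frac{\alpha L^2}2 .$$
For this index $\alpha_l\geq\alpha$ and $Q({\bf g}^l)\leq-\alpha L^2M^2$. So (iii) holds with $w_i=\theta(g^l_i-g_0)$.

Clearly $g_0+w_i\in\Gamma$. The jet $g_i^l$ enters the convex combination $g_0$ with weight $\alpha_l/M\geq\theta$. Hence $g_0-w_i=(1+\theta)g_0-\theta g_i^l$ is again a convex combination of elements of $\Gamma$. Finally $|\pi\bar w|\leq\alpha_l|\pi\bar g^l|+|\pi g_0|\leq2s$, which completes (i).
\end{proof}

It remains to shorten the sequence in (iii). This gives our first main result.

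\begin{theorem}\label{thm1}
Let $A$ be compact, let $f$ and $Df$ be continuous, and let the target be of the form (D) or (M) near $\bar x$. Let $j=3$, or let $j=2$ and $k\leq2$. Then (\ref{eqH}) holds if and only if $(P_j)$ holds at $\bar x$.
\end{theorem}

\begin{proof}
One implication is Proposition \ref{propsuff}. For the other, assume (\ref{eqH}). We will choose $\ep$ at the end, depending only on $n,L,\eta$. Let $\kappa,\rho$ be given by Proposition \ref{propmain}. We prove (\ref{eqP}) with $\mu=\min\{\kappa/3,\rho\}\leq\ep$.

If (\ref{eqnofirst}) fails for some $g$, take $g_1=\dots=g_j=g$. Otherwise let $s,g_0,w_i$ be as in the proposition. Call a $j$-tuple in $\Gamma$ \emph{admissible} if its sum satisfies $\nu\cdot G\leq-\frac\kappa3|\pi G|$. This holds in particular when $\phi(G)\leq0$. Suppose by contradiction that
\begin{equation}\label{eqabs}
Q>-\ep\quad\mbox{for every admissible $j$-tuple.}
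\end{equation}

The set $Z=\{w:g_0\pm w\in\Gamma\}$ is convex and symmetric. It contains the $w_i$ and $\bar w$, and its elements satisfy $|w|,|Dw|\leq L$. In the rest of the proof, the constants in $O(\cdot)$ depend only on $L$. Splitting the vector $g$ along $E$ and $\R^k$ and using (ii), we find
\begin{equation}\label{eqrest}
|B(g,g_0)|\leq L\ep+L|\pi g|,\qquad g\in\Gamma\cup Z.
\end{equation}
By (i), $B(g_0,g_0)$ and $B(\bar w,g_0)$ are therefore $O(\ep)$. We will also use the identity
\begin{equation}\label{eqsq}
B(g_0+w,g_0+w)=B(g_0,g_0)+2B(w,g_0)+\omega(g_0,w)+B(w,w).
\end{equation}

1. \emph{Brackets with $g_0$.} Let $w\in Z$. By (\ref{eqQ}),
\begin{align*}
Q(g_0-w,g_0+w)&=4B(g_0,g_0)+2\omega(g_0,w),\\
Q(g_0-w,g_0,g_0+w)&=9B(g_0,g_0)+4\omega(g_0,w).
\end{align*}
The tuple of length $j$ is admissible, because its sum is $jg_0$. Applying (\ref{eqabs}) with $w$ and with $-w$ gives
$$\omega(g_0,w)=O(\ep),\qquad w\in Z.$$

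2. \emph{Curvature.} Choose the sign in $g=g_0\pm\bar w$ so that $\nu\cdot g\leq\nu\cdot g_0$. By (i), $\nu\cdot g\leq-\kappa s$ and $|\pi g|\leq3s$. So $(g,\dots,g)$ is admissible, and for this tuple $Q=j^2B(g,g)$. From (\ref{eqabs}), (\ref{eqsq}) and step 1 we get
$$B(\bar w,\bar w)\geq-O(\ep).$$

3. \emph{Brackets in $Z$, for $j=3$.} Let $w,w'\in Z$. The triple
$$\Big(g_0+\frac w2,\ g_0+\frac{w'}2,\ g_0-\frac{w+w'}2\Big)$$
has sum $3g_0$, so it is admissible. By (\ref{eqQ}) and step 1 it has $Q=\frac14\omega(w,w')+O(\ep)$. We may replace $w$ by $-w$, so $\omega(w,w')=O(\ep)$.

4. \emph{Brackets in $Z$, for $j=2$ and $k\leq2$.} Here we adapt the observation of \cite{s1} that, in a symmetric system, two arcs detect a bracket. Let $w,w'\in Z$, and assume first that $\pi w'$ is a multiple of $\nu$. After a change of sign $\nu\cdot w'\leq0$, and then $\phi(w')\leq0$. Since $\phi$ is sublinear, $\phi(g_0+w')\leq0$. So (\ref{eqnofirst}) gives $|\pi w'|=-\nu\cdot w'\leq\rho\leq\ep$, and $B(w',g_0)=O(\ep)$ by (\ref{eqrest}). The pair
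$$\Big(g_0+\frac{w+\sqrt\ep\,w'}2,\ g_0+\frac{-w+\sqrt\ep\,w'}2\Big)$$
has sum $G=2g_0+\sqrt\ep\,w'$ and is admissible. By (\ref{eqsq}) and step 1, $B(G,G)=O(\ep)$. Thus the pair has
$$Q=\frac{\sqrt\ep}2\,\omega(w,w')+O(\ep).$$
Using both signs of $w$, we conclude that $\omega(w,w')=O(\sqrt\ep)$.

Now let $w,w'\in Z$ be arbitrary. The orthogonal complement of $\nu$ in $\R^k$ has dimension at most one. After exchanging $w$ and $w'$ if necessary, there is $c\in[-1,1]$ such that $w''=(w'-cw)/2\in Z$ has $\pi w''$ parallel to $\nu$. Hence $\omega(w,w')=2\omega(w,w'')=O(\sqrt\ep)$.

5. \emph{Conclusion.} Let $g_i=g_0+w_i/\theta$, $i=1,\dots,M$, with mean $\bar g=g_0+\bar w/\theta$. By (\ref{eqsq}) and steps 1 and 2, $B(\bar g,\bar g)\geq-\theta^{-2}O(\ep)$. By step 1 and step 3 or 4, $\omega(g_i,g_l)=\theta^{-2}O(\sqrt\ep)$. Then (iii) and (\ref{eqQ}) give
$$
-\alpha L^2\geq B(\bar g,\bar g)+\frac1{M^2}\sum_{i<l}\omega(g_i,g_l)\geq-\theta^{-2}O(\sqrt\ep).
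$$
The numbers $\alpha$ and $\theta$ depend only on $n,L,\eta$. For small $\ep$ this is a contradiction. Some admissible tuple therefore has $Q\leq-\ep\leq-\mu$, and (\ref{eqP}) follows.
\end{proof}

\begin{cor}\label{corglobal}
Assume in addition that $Df$ is bounded and that $\T$ has the form (D) or (M) near each boundary point. Then $(P_3)$ holds at every point of $\partial\T$ if and only if $\{T<+\infty\}$ is open and $T$ is locally $1/2$-H\"older continuous on it.
\end{cor}

\begin{proof}
The latter property clearly implies (\ref{eqH}) at each boundary point. For the converse we use the standard argument, see \cite{bcd}. Trajectories of bounded duration that start in a bounded set meet $\partial\T$ in a compact set, near which (\ref{eqH}) holds with a single constant. Apply a nearly optimal control for $x$ to a nearby point $x'$. By Gronwall's lemma it leads within $C|x-x'|$ of the target. So $T(x')\leq T(x)+C|x-x'|^{1/2}$, uniformly when $x$ and $T(x)$ are bounded.
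\end{proof}

\begin{rem}
Each jet in $\Gamma$ is a convex combination of $n^2+n+1$ jets of fields $f(\cdot,a)$. Suppose that $f$ and $\Phi$ are polynomial, that $A$ is compact and semialgebraic, and that all data, including $\bar x$, are rational. Then $(P_3)$ is a first order sentence over the reals. By Tarski's theorem \cite{ta}, there is an algorithm that decides (\ref{eqH}) for such data.
\end{rem}

\section{Domains and the one switch conjecture}

In this section the target has the form (D) and $u=\Phi$. We put
$$p(x)=\max_{a\in A}\{-\nabla u(x)\cdot f(x,a)\},\qquad p^+=\max\{p,0\}.$$
The Petrov condition reads $p(\bar x)>0$. Note that $(P_2)$ implies $p\geq0$ on $\partial\T$ near $\bar x$.

\subsection{The number of switches}

Our second main result determines the minimum time up to a constant factor.

\begin{theorem}\label{thm2}
Let the target have the form (D) and assume (\ref{eqH}). Let $N=1$ if $f(x,A)$ is convex for $x$ near $\bar x$, and $N=4n+1$ otherwise. Then there is $C$ such that, for $x\notin\T$ near $\bar x$,
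$$
\frac1C\,\frac{d(x)}{p^+(x)+\sqrt{d(x)}}\leq T(x)\leq T_N(x)\leq C\,\frac{d(x)}{p^+(x)+\sqrt{d(x)}} .
$$
\end{theorem}

\begin{proof}
Write the starting point as $x+\delta\nu$ with $x\in E$, and let $p=p(x)\geq0$. Since $|p^+(x+\delta\nu)-p|\leq L\delta$, it is enough to compare the times with $\delta/(p+\sqrt\delta)$.

By Theorem \ref{thm1}, condition $(P_2)$ holds. Follow the corresponding pair with $t=\sqrt{4\delta/\mu}$. For small $\delta$, either alternative in (\ref{eqP}) gives
$$t\,Gu(x)+\frac{t^2}2Q\leq-\frac\mu2t^2=-2\delta .$$
By (\ref{eqarcs}), a trajectory of (\ref{eqsys}) with at most $N$ switches has $u(x_{2t})\leq-\delta+o(\delta)<0$. Thus $T_N\leq4\sqrt{\delta/\mu}$. This is the upper bound when $p\leq4L\sqrt\delta$.

If $p>4L\sqrt\delta$, use a constant control that attains the maximum in $p(x)$. For $t\leq2\delta/p$ and $\delta\leq1$ we have
$$\frac d{dt}u(x_t)\leq-p+L\delta+L^2t\leq-p/2 .$$
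So the target is reached within time $2\delta/p$.

Finally, along every trajectory $\frac d{dt}u(x_t)\geq-p-L\delta-L^2t$. Hence $\delta\leq(p+L\delta+L^2T)\,T$. As $T\leq C\sqrt\delta$, this gives the lower bound.
\end{proof}

The hypothesis of Theorem \ref{thm2} cannot be relaxed to an estimate at one point, nor to a smaller exponent, nor to both together.

\begin{theorem}\label{thm3}
Let $N\geq1$ and $0<\gamma<1/2$. There is an affine system of class $C^1$ in $\R^3$, with compact convex control set, such that for $\T=\{x_3\leq0\}$
$$T(x)\leq C|x|^{1/2},\qquad T(x)\leq C\,d(x)^\gamma\qquad\mbox{near }0,$$
while $T_N/d^\gamma$ is unbounded in every neighborhood of $0$. For $\gamma=1/3$ the system is polynomial and $\inf_{z>0}T_N(0,0,z)>0$.
\end{theorem}

\begin{proof}
1. Let $(X,Y)$ be a Lipschitz plane curve of length at most $\ell$ that starts at the origin. Reflect it in the horizontal line through its endpoint, and then reflect the union in the vertical axis. This produces a closed curve of length at most $4\ell$ and signed area $4\int X\,dY$. The isoperimetric inequality for the signed area \cite{os} gives $\int X\,dY\leq\ell^2/\pi$, where $\pi$ is now the usual number. For $\ell>0$, equality requires the closed curve to be a circle. Polygonal curves from the origin with at most $N+1$ edges and length at most $1$ form a compact family. So there is $c_N<1/\pi$ such that
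$$\int X\,dY\leq c_N\ell^2$$
for all polygonal curves from the origin with at most $N+1$ edges and length at most $\ell$.

2. Fix $c\in(c_N,1/\pi)$. Put $\beta=1/\gamma-1>1$ and $r=(x_1^2+x_2^2)^{1/2}$. Consider
\begin{equation}\label{eqcounter}
\dot x_1=a_0,\qquad\dot x_2=a_1,\qquad\dot x_3=2c\,x_1a_0-x_2a_2-r^\beta,
\end{equation}
with controls in the set $(a_1^2+a_2^2)^{1/2}\leq a_0\leq1$.

The control $a(s)=(1,\cos\frac{\pi s}{2t},\sin\frac{\pi s}{2t})$ on $[0,t]$ gives
$$x_3(t)\leq d+2rt-(1/\pi-c)t^2,$$
where $d$ and $r$ refer to the initial point. Hence $T\leq C(r+\sqrt d)\leq C'|x|^{1/2}$ near $0$. The null control gives $T\leq d/r^\beta$. Using the first bound for $r\leq d^\gamma$ and the second for $r>d^\gamma$, we obtain $T\leq Cd^\gamma$.

3. Suppose that a control with at most $N$ switches steers $(0,0,z)$, $z>0$, to the target in time $t$. Let $\ell=x_1(t)\leq t$. The curve $(\int a_1,\int a_2)$ is polygonal and has length at most $\ell$, and $r\leq\sqrt2\,\ell$ along the trajectory. By step 1,
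$$z+(c-c_N)\ell^2\leq t\,(\sqrt2\,\ell)^\beta .$$
In particular $\ell>0$. If $\beta\geq2$ we get $c-c_N\leq2^{\beta/2}t^{\beta-1}$, so $t$ is bounded below independently of $z$. If $\beta<2$, the left hand side is at least $z^{1-\beta/2}((c-c_N)\ell^2)^{\beta/2}$. Then $t\geq c'z^{1-\beta/2}$ for some $c'>0$, and $1-\beta/2<1/(1+\beta)=\gamma$.
\end{proof}

\begin{rem}
All fields of (\ref{eqcounter}) are tangent to $\partial\T$ at $0$, as in the setting of \cite{s2}. If the term $r^\beta$ is omitted, the estimate $T(x)\leq C|x|^{1/2}$ survives. Step 3 then shows that no trajectory with $N$ switches, of any duration, joins $(0,0,z)$ to the target.
\end{rem}

\subsection{Affine systems}

We first note that second order behavior requires a corner of $p$.

\begin{cor}\label{corgap}
In case (D), suppose that $p|_{\partial\T}$ is differentiable at $\bar x$. Then (\ref{eqH}) implies the Petrov condition.
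\end{cor}

\begin{proof}
Otherwise $p(\bar x)=0$ is a local minimum on $\partial\T$, so $p(x)=o(|x-\bar x|)$ there. Let $g_1,g_2$ be given by $(P_2)$ at $\bar x$. The numbers $g_iu(\bar x)$ are nonnegative and have nonpositive sum, so both fields are tangent. Since $g_iu\geq-p$, the tangential differential of $g_iu$ vanishes at $\bar x$. Therefore $Gu(\bar x)=Q(g_1,g_2)(\bar x)=0$, against (\ref{eqP}).
\end{proof}

Now let $f(x,a)=\sigma_0(x)+\sigma(x)a$, where $a\in\R^m$, $|a|\leq1$, and $\sigma$ has columns $\sigma_1,\dots,\sigma_m$. Put $\psi=(\sigma_1u,\dots,\sigma_mu)$, so that $p=|\psi|-\sigma_0u$. Let $S=(\sigma_i(\sigma_lu))_{i,l=1,\dots,m}$ be the matrix studied in \cite{s1}.

\begin{cor}\label{coraffine}
For this system, in case (D), suppose that $p(\bar x)\leq0$ and that $0$ is a regular value of $\psi|_{\partial\T}$ near $\bar x$. Then (\ref{eqH}) holds if and only if all the following conditions hold:
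\begin{enumerate}
\item[(a)] $\psi(\bar x)=0$, and $\sigma_0u\leq|\psi|$ on $\partial\T$ near $\bar x$;
\item[(b)] for some $b$ with $|b|<1$, the field $g_0=\sigma_0+\sigma b$ is such that $\bar x$ is a critical point of $g_0u|_{\partial\T}$;
\item[(c)] $[g_0,\sigma_i]u(\bar x)\neq0$ for some $i$, or $S(\bar x)$ is not a symmetric positive semidefinite matrix.
\end{enumerate}
\end{cor}

\begin{proof}
Condition (a) is necessary by $(P_2)$ and Corollary \ref{corgap}, so assume it. Then all fields are tangent at $\bar x$. On the tangent space we have $d(\sigma_0u)\leq|d\psi|$, and $d\psi$ is onto. Hence $d(\sigma_0u)=-b\cdot d\psi$ there for a unique $b$, and $|b|\leq1$. With $g_0=\sigma_0+\sigma b$ we get $B(g,g_0)(\bar x)=0$ for every tangent field $g$. Thus, at $\bar x$,
\begin{equation}\label{eqaff}
Q(g_0+\sigma w_1,g_0+\sigma w_2)=[g_0,\sigma(w_1+3w_2)]u+Q(\sigma w_1,\sigma w_2).
\end{equation}
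As shown in \cite{s1}, the last term is nonnegative for all $w_1,w_2$ exactly when $S(\bar x)$ is symmetric and positive semidefinite. One can also see this from (\ref{eqQ}), by testing $w_1=w_2$ and $w_{1,2}=\pm w+\ep w'$.

Assume $(P_2)$. Its validity at the point $\bar x$ and (\ref{eqaff}) give (c). Suppose $|b|=1$. Take a $C^1$ curve $x_s$ in $\partial\T$ from $\bar x$ with $\psi(x_s)=-sb+o(s)$. Along it
$$(\sigma_0+\sigma a)u=s(1-a\cdot b)+o(s).$$
So $Gu(x_s)\leq0$ forces both controls to tend to $b$ as $s\to0+$. Then $Gu$ and $Q$ tend to $0$, against (\ref{eqP}). This proves (b).

Conversely, assume (b) and (c). Use the components of $\psi$ as part of $C^1$ coordinates on $\partial\T$. The function $g_0u$ is nonpositive where $\psi=0$ and has a critical point at $\bar x$. Hence $g_0u\leq o(|\psi|)$ on $\partial\T$. We can therefore choose $b(x)$, tending to $b$ as $x\to\bar x$, with $\sigma_0u(x)+\psi(x)\cdot b(x)\leq0$.

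If $[g_0,\sigma w]u(\bar x)<0$ for some $w$, take $w$ small and use the controls $b(x)-w$, $b(x)+w$. Otherwise take small $w_1,w_2$ with $Q(\sigma w_1,\sigma w_2)(\bar x)<0$. Use the controls $b(x)\pm w_1$, $b(x)\pm w_2$, with the common sign for which $\pm\psi(x)\cdot(w_1+w_2)\leq0$. In both cases $Gu(x)\leq0$, and by (\ref{eqaff}) $Q$ has a negative limit as $x\to\bar x$. So $(P_2)$ holds.
\end{proof}

\section{Examples}

\begin{example}\label{exdrift}
(One field is not enough.) In $\R^2$ let
$$\dot x_1=1,\qquad\dot x_2=x_1(c+a),\qquad|a|\leq1,$$
and $\T=\{x_2\leq0\}$. Corollary \ref{coraffine} applies at the origin, with $\psi=x_1$, $b=-c$ and $[g_0,\sigma]u=1$. So (\ref{eqH}) holds exactly when $|c|<1$, although there is a transversal bracket for every $c$.

Take $c=0$. At a boundary point with $x_1<0$, the inequality $gu\leq0$ forces $a\geq0$, and then $Q(g)=a\geq0$. Since $gu\to0$ as $x_1\to0$, condition $(P_1)$ fails.

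For $k=2$, consider the double integrator $\dot x_1=a$, $\dot x_2=x_1$, $|a|\leq1$, with $\T=\{0\}$. It is well known to satisfy (\ref{eqH}). For $\nu=(0,1)$ the first inequality in (\ref{eqP}) forces $g(0)=0$, so $Q(g)=0$ and $(P_1)$ fails again.
\end{example}

\begin{example}
(Two fields are not enough for $k\geq3$.) Consider the Heisenberg system
$$\dot x_1=a_1,\qquad\dot x_2=a_2,\qquad\dot x_3=x_2a_1-x_1a_2,\qquad|a|\leq1,$$
with $\T=\{0\}$ and $\Phi(x)=x$. Condition $(P_3)$ holds. For $|\nu_3|\leq1/2$ repeat one field that points against $\nu$. For $|\nu_3|>1/2$ take three fields with sum zero, for which $Q=\nu\cdot[g_1,g_2]$.

For $\nu=(0,0,1)$, however, the first inequality in (\ref{eqP}) forces $G(0)=0$. With two fields this means $g_2=-g_1$ and $Q=0$, so $(P_2)$ fails. Adding coordinates $\dot x_i=a_i$, $i=4,\dots,k$, gives an example for every $k\geq3$.
\end{example}

\begin{example}
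(The constant $\mu$ must be uniform.) Take (\ref{eqcounter}) with $\beta=2$ and $c=1/8$. The Petrov condition holds at every boundary point except the origin. At the origin, the control $(1,1/\sqrt2,1/\sqrt2)$ gives a tangent field with $B(g,g)=-1/4$. So each boundary point satisfies (\ref{eqintro}) with some $\mu>0$.

At $(s,0,0)$, $s>0$, we have $gu=sa_0/4-s^2$. Thus $Gu\leq0$ forces both controls to be $O(s)$, and then $Gu$ and $Q$ tend to $0$ with $s$. By Theorem \ref{thm1}, estimate (\ref{eqH}) fails at the origin.
\end{example}

\begin{example}
(Nonconvex velocities.) Let $n\geq3$ and $x=(y,z)\in\R^{n-1}\times\R$. Let $\dot z=0$, and let $\dot y$ range over the coordinate vectors and their opposites. Take $\T=\{u\leq0\}$ with
$$u=z+(n-2)|y|^2-(y_1+\dots+y_{n-1})^2.$$
Condition $(P_2)$ holds with $g_1=g_2=\pm(1,\dots,1,0)/(n-1)$. By the Cauchy--Schwarz inequality, $u\geq z$ whenever some coordinate of $y$ vanishes. So from $(0,z)$, $z>0$, at least $n-2$ switches are needed. The linear growth of $N$ in the nonconvex case of Theorem \ref{thm2} is therefore unavoidable.
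\end{example}

\section{Conclusions and future works}

For $C^1$ systems with compact control set, and targets that are $C^2$ domains or $C^2$ manifolds without boundary, the estimate $T\leq C\sqrt d$ is equivalent to a uniform second order inequality on at most three fields of the convexified system. For domains and convex velocity sets it is always realized with one switch. Theorem \ref{thm3} shows that this last fact does not extend to smaller exponents.

Two questions remain open here. For manifolds of codimension at least two, our steering control concatenates infinitely many short sequences, and we do not know whether the total number of switches can be bounded. Also, the proof of Proposition \ref{propmain} uses all tangential translations of the initial point. It does not cover targets with corners or lower dimensional manifolds with boundary.

\begin{thebibliography}{99}

\bibitem{bcd} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, Boston, 1997.

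\bibitem{bf} M. Bardi and M. Falcone, An approximation scheme for the minimum time function, \emph{SIAM J. Control Optim.} 28 (1990).

\bibitem{bfs} M. Bardi, E. Feleqi and P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

\bibitem{bs} R. M. Bianchini and G. Stefani, Time-optimal problem and time-optimal map, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 48 (1990).

\bibitem{kq} M. Krastanov and M. Quincampoix, Local small time controllability and attainability of a set for nonlinear control system, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001).

\bibitem{li} A. A. Liverovskii, A H\"older condition for Bellman functions, \emph{Differ. Uravn.} 13 (1977).

\bibitem{ma} A. Marigonda, Second order conditions for the controllability of nonlinear systems with drift, \emph{Commun. Pure Appl. Anal.} 5 (2006).

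\bibitem{mr} A. Marigonda and S. Rigo, Controllability of some nonlinear systems with drift via generalized curvature properties, \emph{SIAM J. Control Optim.} 53 (2015).

\bibitem{os} R. Osserman, The isoperimetric inequality, \emph{Bull. Amer. Math. Soc.} 84 (1978).

\bibitem{pe} N. N. Petrov, On the Bellman function for the time-optimal process problem, \emph{J. Appl. Math. Mech.} 34 (1970).

\bibitem{si} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).

\bibitem{s0} P. Soravia, H\"older continuity of the minimum-time function for $C^1$-manifold targets, \emph{J. Optim. Theory Appl.} 75 (1992).

\bibitem{s1} P. Soravia, Some results on second order controllability conditions, arXiv:1905.09585.

\bibitem{s2} P. Soravia, A degenerate elliptic equation for second order controllability of nonlinear systems, arXiv:1911.11628.

\bibitem{s3} P. Soravia, A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems, arXiv:2208.13476.

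\bibitem{st} G. Strang, On the construction and comparison of difference schemes, \emph{SIAM J. Numer. Anal.} 5 (1968).

\bibitem{ta} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press, Berkeley, 1951.

\bibitem{ve} V. M. Veliov, Lipschitz continuity of the value function in optimal control, \emph{J. Optim. Theory Appl.} 94 (1997).

\end{thebibliography}

\end{document}
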